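\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{How many updates can event-triggering save in boundary control of $2\times2$ semilinear hyperbolic systems?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare event-triggered and time-triggered boundary control of $2\times2$ hyperbolic systems with globally Lipschitz nonlinearities and measurable dependence on space. The task is to keep the uncontrolled boundary value within $\eps$ of zero from the moment the input can affect it. Input updates are counted over the first round trip, in the worst case over a ball of initial states. Suppose that, on every ball, $O(\eps^{-p})$ updates at state-dependent times suffice, with $1\le p<2$. If the system is linear, then $O(\eps^{-2p/(2-p)})$ updates at fixed times suffice. If it is semilinear with nondegenerate boundary reflection, then $\exp(O(\log^2(1/\eps)/\log\log(1/\eps)))$ periodic updates suffice. Examples with rough coefficients show that both bounds are sharp, the second up to the constant in the exponent, and that no bound exists for $p=2$. In all examples the saving is achieved by the predictive trigger of Strecker, Cantoni and Aamo.
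\end{abstract}

\section{Introduction}

This paper concerns the boundary-controlled system
\begin{align}
u_t&=-\lambda^u(x)\,u_x+f^u(w,x), & u(0,t)&=g(v(0,t),t),\label{sys u}\\
v_t&=\phantom{-}\lambda^v(x)\,v_x+f^v(w,x), & v(1,t)&=U(t),\label{sys v}
\end{align}
on $x\in[0,1]$, with state $w=(u,v)$, bounded initial state $w_0$, and a piecewise constant input $U$.

Such equations describe counter-propagating waves in pipes, channels and transmission lines \cite{bastin}. If $U$ may vary continuously, the state can be brought to zero in one round trip of the waves. This is done by backstepping in the linear case \cite{vazquez} and by prediction along characteristic lines in the semilinear case \cite{strecker17}. Event-triggered designs for linear systems are given in \cite{espitia,somathilake24,somathilake26}, and sampled-data control of a related scalar equation in \cite{karafyllis}. For abstract linear systems, \cite{baloul} shows that holding a given feedback between events can be incompatible with a uniform dwell time.

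The closest work is that of Strecker, Cantoni and Aamo \cite{source}. Their controller updates $U$ whenever the predicted value of $|v(0,\cdot)|$ exceeds a threshold $\eps$. They show that the state is $O(\eps)$ after one round trip and that the updates are separated by a positive dwell time \cite[Theorem~7]{source}. No regularity in $x$ is assumed. The purpose of the scheme is to move the actuator less often than a periodic controller would, but the saving is not quantified there. In other settings the known savings are modest. For a stochastic integrator the gain is a constant factor \cite{astrom}. For the $\ell_2$ gain of discrete-time linear systems there is, under mild assumptions, no strict worst-case improvement \cite{antunes}.

Our contribution is to determine how large the saving can be for the task in \cite{source}. Let $N_R(\eps)$ be the number of updates that the best controller needs during the first round trip, in the worst case over $\|w_0\|_\infty\le R$. Let $P_R(\eps)$ be the same number when the update times, which need not be equally spaced, are fixed before $w_0$ is known. Write
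\begin{equation}
\Lambda(\eps)=\frac{\log^2(1/\eps)}{\log\log(1/\eps)}.
\end{equation}
Among systems with $N_R(\eps)=O(\eps^{-p})$ for every $R$, the fastest possible growth of $P_R(\eps)$ as $\eps\to0$ is as follows.
\begin{center}
\begin{tabular}{llll}
\hline
Class of systems & Exponent & Largest $P_R(\eps)$ & Theorems\\
\hline
linear & $1\le p<2$ & $\Theta(\eps^{-2p/(2-p)})$ & \ref{thm linear}, \ref{thm linear example}(a)\\
semilinear, nondegenerate reflection & $1\le p<2$ & $\exp(\Theta(\Lambda(\eps)))$ & \ref{thm semilinear}, \ref{thm semilinear example}\\
either class & $p=2$ & arbitrarily fast & \ref{thm linear example}(b)\\
\hline
\end{tabular}
\end{center}
The upper bounds on $P_R$ come from lower bounds on the number of updates of every controller, whatever its triggering rule. The matching examples use the algorithm of \cite{source} without modification. For instance, there is a semilinear system on which that algorithm makes $O(1/\eps)$ updates from every initial state, while fixed schedules need more than any power of $1/\eps$. The examples also bound the dwell time that any controller can have. They have rough coefficients, and this is necessary: for piecewise Lipschitz coefficients the saving is at most a constant factor (Remark~\ref{rem regular}).

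The problem reduces to comparing step-function approximation with free and with fixed knots, a classical topic \cite{devore}. It is also analogous to the question of the power of adaption in \cite{krieg}. For general families of functions, fast approximation with free knots implies nothing about fixed knots. The bounds above are specific to the families of inputs that (\ref{sys u})--(\ref{sys v}) can require. We borrow three tools: Rudin--Shapiro sequences \cite{rudin}, relaxed controls \cite{warga}, and truncated sums with random signs, as used in the coefficient problem for bounded functions \cite{dkk} (see also \cite{nazarov}).

Section~\ref{sec prelim} states the assumptions and defines the update counts. The limits on the saving are proved in Section~\ref{sec limits}, with the linear case in Section~\ref{sec linear}. Section~\ref{sec examples} constructs the examples and Section~\ref{sec conclusion} concludes.

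\section{Preliminaries}\label{sec prelim}

\subsection{Assumptions}
We work with broad solutions under the assumptions of \cite{source}. The speeds are measurable, positive, bounded and bounded away from zero. The functions $f^u$, $f^v$, $g$ are measurable in $x$ or $t$, uniformly globally Lipschitz in the state, and vanish at the zero state. The system is \emph{linear} if these functions are linear in the state. The reflection is \emph{nondegenerate} if, for some $c_g>0$,
\begin{equation}
|g(v,t)-g(v',t)|\ge c_g|v-v'|\quad\text{for all }v,v'\in\R,\ t\ge0.\label{nondeg}
\end{equation}
This is assumed only where stated.

The norm on $\R^2$ is the maximum norm, $\sat$ is the projection of $\R$ onto $[-1,1]$, and $(S_ha)(r)=a(r-h)$. Throughout, $0<\eps\le1$ and asymptotic statements refer to $\eps\to0$. Positive constants $c,C$ may change from line to line. They may depend on the system and on $R$, but not on $\eps$ or $w_0$.

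\subsection{Characteristic lines and predictive control}
Let $\tau^u(x)=\int_0^x1/\lambda^u$, $\tau^v(x)=\int_x^11/\lambda^v$ and $\tau=\tau^v(0)$. We scale time so that the round trip takes $\tau^u(1)+\tau=1$. In the variables
\begin{equation}
r=\tau^u(x)+\tau-\tau^v(x)\in[0,1],\qquad (\bar u,\bar v)(r,t)=w(x,t+\tau^v(x)),
\end{equation}
the system becomes
\begin{align}
\bar u_t+\bar u_r&=F(\bar u,\bar v,r), & \bar u(0,t)&=g(y(t),t+\tau),\label{bar u}\\
\bar v_r&=G(\bar u,\bar v,r), & \bar v(1,t)&=U(t).\label{bar v}
\end{align}
Here $y(t)=\bar v(0,t)=v(0,t+\tau)$, $F=f^u\lambda^v/(\lambda^u+\lambda^v)$ and $G=-f^v\lambda^u/(\lambda^u+\lambda^v)$. Let $L\ge1$ be a Lipschitz constant of $F$ and $G$ in each state argument. By \cite[Lemma~2]{source}, the solution on the determinate set $\{(x,t):0\le t<\tau^v(x)\}$ and the profile $\phi=\bar u(\cdot,0)$ are uniquely determined by $w_0$, and both are bounded by $c_1\|w_0\|_\infty$.

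For a bounded function $a$, define $V[a]$ on $[0,1]$ and the number $\K(a)$ by
\begin{equation}
V'=G(a(r),V,r),\qquad V(0)=0,\qquad \K(a)=V[a](1).\label{ode}
\end{equation}
Gronwall's inequality gives
\begin{equation}
\|V[a]-V[b]\|_\infty\le Le^L\|a-b\|_{L^1(0,1)}.\label{lip}
\end{equation}
The continuous-time feedback $U(t)=\K(\bar u(\cdot,t))$ yields $y\equiv0$ \cite[Theorem~6]{source}. We write $U^*$ for the input it generates from $w_0$.

By the \emph{predictive trigger} we mean \cite[Algorithm~1]{source}, started with an update at $t_0=0$. It applies $U=\K(\bar u(\cdot,t_k))$ on $[t_k,t_{k+1})$, where $t_{k+1}$ is the infimum of the times $t>t_k$ at which holding this value would give $|y(t)|>\eps$.

\begin{lemma}\label{lem basic}
(a) There is $C_0\ge1$, depending only on the system, such that for every $w_0$ and every bounded $U$,
\begin{equation}
C_0^{-1}\|y\|_{L^\infty(0,1)}\le\|U-U^*\|_{L^\infty(0,1)}\le C_0\|y\|_{L^\infty(0,1)}.
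\end{equation}
(b) If $\|w_0\|_\infty\le R$ and $|y|\le1$, then $|\bar u|$ and $|\bar v|$ are bounded by a constant $B_R$ for $0\le t\le1$. Moreover, if $0\le t\le t+h\le1$ and $a$ is a bounded extension of $\bar u(\cdot,t)$ to $\R$, then
\begin{equation}
|\K(\bar u(\cdot,t+h))-\K(S_ha)|\le C(1+\|a\|_\infty)\,h.\label{transport}
\end{equation}
(c) Under (\ref{nondeg}), every $\phi\in L^\infty(0,1)$ arises from some $w_0$ with $\|w_0\|_\infty\le R_0\|\phi\|_\infty$, where $R_0$ depends only on the system.
\end{lemma}
\begin{proof}
Let $(\tilde u,\tilde v)$ be the difference of two solutions of (\ref{bar u})--(\ref{bar v}). Put $e_1(t)=\|\tilde u(\cdot,t)\|_{L^1}$ and $e_2(t)=\|\tilde v(\cdot,t)\|_\infty$. Integrating (\ref{bar u}) along characteristic lines, and (\ref{bar v}) from either end $r_0\in\{0,1\}$, gives
\begin{equation*}
e_1(t)\le e_1(0)+C\int_0^t(e_1+e_2),\qquad e_2(t)\le e^L\big(|\tilde v(r_0,t)|+Le_1(t)\big).
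\end{equation*}
Hence $e_2\le C(e_1(0)+\|\tilde v(r_0,\cdot)\|_{L^\infty(0,1)})$ almost everywhere on $[0,1]$, with $C$ depending only on the system. Comparison with the solution for $U^*$, using both choices of $r_0$, proves (a).

Comparison with the zero solution bounds $\bar v$, and (\ref{bar u}) then bounds $\bar u$. Therefore $|\bar u(r,t+h)-\bar u(r-h,t)|\le Ch$ for $r\ge h$. The remaining interval has length $h$, so (\ref{lip}) gives (\ref{transport}).

For (c), note that $g(\cdot,t)$ has a uniformly Lipschitz inverse on $\R$. On the set $\{-\tau\le t\le0,\ 0\le r\le1+t\}$ consider the equations
\begin{equation*}
\bar u_t+\bar u_r=F,\quad \bar u(\cdot,0)=\phi,\qquad \bar v_r=G,\quad \bar v(0,t)=g(\cdot,t+\tau)^{-1}(\bar u(0,t)),
\end{equation*}
integrated along every characteristic line. The last two make $\bar v(\cdot,t)$ a Lipschitz function of $\bar u(\cdot,t)$ in the supremum norm. The first two are then a Volterra equation backwards in $t$. Picard iteration gives a solution bounded by a constant times $\|\phi\|_\infty$. The set contains the initial line $t=-\tau^v(x)$, and we take for $w_0$ the trace of the solution on this line. By uniqueness on the determinate set, $w_0$ produces $\phi$.
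\end{proof}

Let $\|a\|_\infty\le B_R$. The function $W(r)=V[S_ha](r+h)$ solves $W'=G(a(r),W,r+h)$ with $W(0)=O(h)$. Comparing it with $V[a]$ gives
\begin{equation}
|\K(S_ha)-\K(a)|\le C(h+\omega(h)),\qquad \omega(h)=\int_0^{1-h}\sup_{|w|\le B'}|G(w,r+h)-G(w,r)|\,dr,\label{modulus}
\end{equation}
where $B'$ bounds all such $a$ and $V[a]$. Since $G$ is uniformly Lipschitz in $w$ and translation is continuous in $L^1$, we have $\omega(h)\to0$ as $h\to0$. By (\ref{transport}), the inputs $U^*$ with $\|w_0\|_\infty\le R$ are therefore equicontinuous on $[0,1]$.

\subsection{Counting updates}
An input with $n$ \emph{updates} $0=t_0<\dots<t_{n-1}<1$ is constant on each $[t_k,t_{k+1})$, where $t_n=1$. It is \emph{admissible} for $w_0$ if $|y|\le\eps$ almost everywhere on $[0,1]$. This is the guarantee of \cite[Theorem~7]{source} during the first round trip. For the ball $\|w_0\|_\infty\le R$ we define the following quantities.
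\begin{itemize}
\item $N_R(\eps)$ is the least $n$ such that every $w_0$ has an admissible input with at most $n$ updates.
\item $P_R(\eps)$ is the least $n$ for which the same $n$ update times can be used for all $w_0$.
\item $E_R(\eps)$ is the largest number of updates that the predictive trigger makes in $[0,1)$.
\item $\Delta_R(\eps)$ is the supremum of all $\Delta\le1$ such that every $w_0$ has an admissible input with updates at least $\Delta$ apart.
\end{itemize}
In $N_R$, $P_R$ and $\Delta_R$ the input values may depend on $w_0$ in any way. Clearly $N_R\le P_R$ and $N_R\le E_R$.

\begin{lemma}\label{lem count}
(a) If $0\le s<t\le1$ and $|U^*(t)-U^*(s)|>2C_0\eps$, then every admissible input has an update in $(s,t)$.

(b) If $|U^*(t)-U^*(t_k)|\le\eps/C_0$ on each $[t_k,t_{k+1})$, then holding the values $U^*(t_k)$ is admissible.

(c) Under the predictive trigger, $\K(\bar u(\cdot,t))$ changes by at least $e^{-L}\eps$ from each update to the next.
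\end{lemma}
\begin{proof}
Parts (a) and (b) follow from Lemma~\ref{lem basic}(a) and the continuity of $U^*$. For (c), the map $t\mapsto\bar u(\cdot,t)$ is continuous in $L^1$. So $y$ is continuous while the input is held, and $|y|$ tends to $\eps$ as $t\uparrow t_{k+1}$. At time $t_{k+1}$, the old and the new input are thus the values at $r=1$ of two solutions of the ODE in (\ref{bar v}) that differ by $\eps$ at $r=0$.
\end{proof}
Together with (\ref{transport}) and (\ref{modulus}), this shows that all the counts are finite.

\begin{remark}[Regular coefficients]\label{rem regular}
Suppose that the speeds and $f^v$ are piecewise Lipschitz in $x$, uniformly for bounded $w$. Then $\omega(h)=O(h)$, so $P_R(\eps)=O(1/\eps)$. If some $U^*$ is not constant, the intermediate value theorem and Lemma~\ref{lem count}(a) give $N_R(\eps)\ge c/\eps$. Otherwise $P_R=N_R=1$. In both cases $P_R/N_R$ is bounded.
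\end{remark}

\section{Limits of event-triggered control}\label{sec limits}
A fixed schedule must contain an update in every interval on which \emph{some} initial state makes $U^*$ move. To bound $N_R$ from below we need \emph{one} initial state that makes $U^*$ move on many intervals. The next lemma combines $n$ states into one and loses only a factor of order $\sqrt n$ in amplitude. It does not require linearity.

\begin{lemma}\label{lem signs}
Let $\B$ be the unit ball of a real $L^\infty$ space. For $j=1,\dots,n$, let $\sigma_j\in\B$, let $X_j:\B\to\R$ be any map, and let $\pi_j$ be a positive linear functional with $\pi_j(1)=1$. Let $A>1$, $\beta=1/(A\sqrt n)$ and $d>0$. Suppose that $X_j(\Phi^+)-X_j(\Phi^-)\ge2d$ whenever $\Phi^\pm\in\B$ and
\begin{equation}
\Phi^+-\Phi^-=2\beta\chi\sigma_j,\qquad 0\le\chi\le1,\qquad \pi_j(1-\chi)\le2(A-1)^{-2}.\label{flip}
\end{equation}
Then some $\Phi\in\B$ satisfies $|X_j(\Phi)|\ge d$ for at least $n/4$ indices $j$.
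\end{lemma}
\begin{proof}
Take independent uniform signs $\xi_i$ and put $\Phi=\sat(\beta\sum_i\xi_i\sigma_i)$. Fix $j$ and let $Z=\beta\sum_{i\ne j}\xi_i\sigma_i$. The two values of $\xi_j$ give $\Phi^\pm=\sat(Z\pm\beta\sigma_j)$. Their difference is $2\beta\chi\sigma_j$, where $0\le\chi\le1$ and $\chi=1$ wherever $|Z|\le1-1/A$. At each point $Z$ has variance at most $A^{-2}$, so $1-\chi$ has expectation at most $(A-1)^{-2}$. By Markov's inequality, (\ref{flip}) holds with probability at least $1/2$. This event does not involve $\xi_j$, and on it at least one value of $\xi_j$ gives $|X_j(\Phi)|\ge d$. The expected number of indices with $|X_j(\Phi)|\ge d$ is therefore at least $n/4$.
\end{proof}

\subsection{Semilinear systems}

\begin{theorem}\label{thm semilinear}
Assume (\ref{nondeg}). Let $1\le p<2$ and suppose that $N_R(\eps)=O(\eps^{-p})$ for every $R>0$. Then for every $R>0$ there is $C$ such that the following holds for all small $\eps$ and all $\|w_0\|_\infty\le R$. There is an admissible input that is updated periodically with period $e^{-C\Lambda(\eps)}$, and the updates of the predictive trigger in $[0,1)$ are at least $e^{-C\Lambda(\eps)}$ apart. In particular, $P_R(\eps)\le\exp(O(\Lambda(\eps)))$.
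\end{theorem}

The proof bounds $|\K(S_ha)-\K(a)|$ by smoothing $a$ on successively finer scales. We first show that $G$ cannot be very rough along the solution belonging to a smoothed profile, since otherwise some initial state would force too many updates. It follows that each scale improves the approximation given by the previous one.

In this subsection the hypotheses of Theorem~\ref{thm semilinear} are in force, $R$ is fixed and $B=B_R$. Take points $\alpha_0=0,\alpha_1,\dots,\alpha_m$ in $[-B,B]$. No constant below depends on these points or on $m$. A \emph{relaxed profile} is a measurable map $\nu=(\nu_0,\dots,\nu_m)$ from $\R$ to the probability vectors. We define $V[\nu]$ and $\K(\nu)$ as in (\ref{ode}), with right-hand side $\sum_i\nu_i(r)G(\alpha_i,V,r)$. These solutions are uniformly bounded, and
\begin{equation}
\|V[\nu]-V[\nu']\|_\infty\le C\int_0^1|\nu-\nu'|_1\,dr,\label{lip relaxed}
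\end{equation}
where $|\cdot|_1$ is the $\ell^1$ norm.

\begin{lemma}\label{lem relaxed}
There is $C_1\ge1$ with the following property. Let $\nu$ be a relaxed profile and $0<d\le1$. If $t\mapsto\K(S_t\nu)$ has an increment of modulus at least $d$ on each of $n$ non-overlapping subintervals of $[0,d/C_1]$, then $n\le C_1d^{-p}$.
\end{lemma}
\begin{proof}
We use the standard chattering approximation. Divide $[-1,1]$ into $l$ equal cells. On each cell let $a_l$ take each value $\alpha_i$ on a fraction of the cell equal to the mean of $\nu_i$ there. As $l\to\infty$, the indicator of $\{a_l=\alpha_i\}$ converges weakly-$*$ to $\nu_i$. For fixed $t\in[0,1]$, the function $V[S_t\nu]$ therefore satisfies the integral equation for $V[S_ta_l]$ up to an error that tends to zero uniformly in $r$. Gronwall's inequality gives $\K(S_ta_l)\to\K(S_t\nu)$. So for some $a=a_l$, the $n$ increments of $\K(S_ta)$ have modulus at least $d/2$.

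By Lemma~\ref{lem basic}(c), $\phi=a|_{[0,1]}$ arises from an initial state of norm at most $R'=R_0B$. For this state, (\ref{transport}) gives $|U^*(t)-\K(S_ta)|\le Ct\le d/8$ on $[0,d/C_1]$ if $C_1$ is large. The increments of $U^*$ then have modulus at least $d/4$. Lemma~\ref{lem count}(a) gives $n\le N_{R'}(d/(9C_0))\le Cd^{-p}$.
\end{proof}

Put $Q_0=32/(2-p)$ and $Q=2Q_0+10$.

\begin{lemma}\label{lem regular}
There is $\eta_0>0$ such that the following holds for $0<\eta\le\eta_0$ and $0<H\le1$. Let $\mu$ be a relaxed profile with $\mu_i\ge\eta^2$ for all $i$ and $|\mu(r)-\mu(r')|_1\le2|r-r'|/H$. Define
\begin{equation}
\gamma_i(r)=G(\alpha_i,V[\mu](r),r)-G(0,V[\mu](r),r)\label{gamma}
\end{equation}
on $[0,1]$, and $\gamma_i=0$ elsewhere. Then $\|\gamma_i(\cdot+h)-\gamma_i\|_{L^1(\R)}\le\eta$ for all $i$ and all $0<h\le\eta^QH$.
\end{lemma}
\begin{proof}
Suppose that the claim fails for some $i$ and $h$. Then $i\ne0$. Write $\gamma=\gamma_i$ and $\kappa=\eta^2$, and note that $|\gamma|\le LB$.

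We first find a short pattern whose correlation with $\gamma$ drops under a small shift. There is an interval $I$ of length $\kappa$ with $\int_I|\gamma(\cdot+h)-\gamma|\ge\kappa\eta/3$. Let $\zeta$ be the sign of $\gamma(\cdot+h)-\gamma$ on $I$ and zero elsewhere, and put
\begin{equation*}
\sigma=\tfrac12(S_h\zeta-\zeta),\qquad \varrho(t)=\int_\R(S_t\sigma)\,\gamma\,dr.
\end{equation*}
Then $|\sigma|\le1$, and $\sigma$ is supported in an interval of length $2\kappa$. The sum of $\varrho(lh)$ over the integers $0\le l<1/\kappa$ telescopes and is at most $LB\kappa$. Hence, for some $\tilde h=lh\le h/\kappa$,
\begin{equation}
\varrho(0)\ge\kappa\eta/6,\qquad \varrho(\tilde h)\le LB\kappa^2.\label{corr}
\end{equation}
For small $\eta$ this forces $\tilde h>0$.

Next we superpose shifted copies of the pattern. Let $n=\lceil\eta^{-Q_0}\rceil$, $d=\eta^8/\sqrt n$ and $t_j=(j-1)\tilde h$. For small $\eta$,
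\begin{equation}
t_{n+1}\le2\eta^{Q_0+8}H\le\min\{\kappa H,\ d/C_1\}.\label{window}
\end{equation}
For $\Phi$ in the unit ball of $L^\infty(\R)$, obtain $\nu_\Phi$ from $\mu$ by adding $\kappa\Phi$ to $\mu_i$ and subtracting it from $\mu_0$. This is a relaxed profile. By (\ref{lip relaxed}) and (\ref{window}),
\begin{equation}
\|V[S_t\nu_\Phi]-V[\mu]\|_\infty\le C\kappa\quad\text{for }0\le t\le t_{n+1}.\label{close}
\end{equation}
We apply Lemma~\ref{lem signs} with $A=1+2/\eta$, $\sigma_j=S_{-t_j}\sigma$ and
\begin{equation*}
X_j(\Phi)=\K(S_{t_j}\nu_\Phi)-\K(S_{t_{j+1}}\nu_\Phi).
\end{equation*}
For $\pi_j$ we take the mean over an interval of length $2\kappa$ that contains the support of $\sigma_j$.

Let $\Phi^\pm$ satisfy (\ref{flip}), so that $\pi_j(1-\chi)\le\kappa/2$, and let $t\in\{t_j,t_{j+1}\}$. The difference $D$ of the functions $V^\pm=V[S_t\nu_{\Phi^\pm}]$ solves
\begin{equation*}
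D'=b(r)D+2\kappa\beta\,S_t(\chi\sigma_j)\,\tilde\gamma,\qquad D(0)=0,
\end{equation*}
where $|b|\le L$ and $\tilde\gamma=G(\alpha_i,V^-,r)-G(0,V^-,r)$. By (\ref{close}), $\tilde\gamma=\gamma+O(\kappa)$. The weight $\exp\int_r^1b$ is Lipschitz in $r$. On the support of $S_t\sigma_j$ it thus differs by $O(\kappa)$ from a constant $\Gamma_t\in[e^{-L},e^L]$. As this support has length at most $2\kappa$, variation of constants gives
\begin{equation*}
D(1)=2\kappa\beta\big(\Gamma_t\,\varrho(t-t_j)+O(\kappa^2)\big).
\end{equation*}
For small $\eta$ we have $\beta\ge\kappa/\sqrt n$, and (\ref{corr}) yields
\begin{equation*}
X_j(\Phi^+)-X_j(\Phi^-)\ge2\kappa\beta\big(e^{-L}\kappa\eta/6-C\kappa^2\big)\ge2\kappa^3\beta\ge2d.
\end{equation*}

Lemmas~\ref{lem signs} and~\ref{lem relaxed}, with (\ref{window}), now give $n/4\le C_1d^{-p}$. This implies $\eta^{-16}\le n^{1-p/2}\le4C_1\eta^{-8p}$, which is false for small $\eta$ because $p<2$.
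\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm semilinear}]
Let $\delta>0$ be small and $\eta=\delta^2$. Let the $\alpha_i$ be the points of $\delta\mathbb{Z}\cap[-B,B]$, so that $m+1\le C/\delta$. Given $a$ with $\|a\|_\infty\le B$, round it towards zero to a function $[a]$ with values in this grid, and set
\begin{equation*}
\nu_i=\eta^2+\big(1-(m+1)\eta^2\big)\mathbf 1_{\{[a]=\alpha_i\}}.
\end{equation*}
By (\ref{lip}) and (\ref{lip relaxed}), $|\K(a)-\K(\nu)|\le C\delta$. For $j\ge0$ put
\begin{equation*}
H_j=\eta^{Qj},\qquad \mu^j=\frac1{H_j}\int_0^{H_j}S_h\nu\,dh,\qquad V_j=V[\mu^j],\qquad V=V[\nu].
\end{equation*}
Each $\mu^j$ satisfies the hypotheses of Lemma~\ref{lem regular} with $H=H_j$. Let $\gamma_i^j$ be the corresponding functions (\ref{gamma}). For $0<h\le H_{j+1}$ and $r\in[0,1]$, a change of variables gives
\begin{equation*}
\Big|\int_0^r(\nu_i-S_h\nu_i)\,\gamma_i^j\Big|\le\eta+2LBh\le2\eta.
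\end{equation*}
Average over $h$ and sum over $i$. Since $\sum_i(\nu_i-\mu_i^{j+1})=0$, the result is
\begin{equation*}
\Big|\int_0^r\sum_i(\nu_i-\mu_i^{j+1})(\rho)\,G(\alpha_i,V_j(\rho),\rho)\,d\rho\Big|\le2(m+1)\eta\le C\delta.
\end{equation*}
Now subtract the integral equations for $V$ and $V_{j+1}$, and replace the second argument of $G$ by $V_j$ in both. This gives
\begin{equation*}
|V-V_{j+1}|(r)\le C\delta+L\int_0^r\big(|V-V_j|+|V_j-V_{j+1}|\big).
\end{equation*}
So the bounded functions $D_j=\sup_{l\ge j}|V-V_l|$ satisfy $D_{j+1}(r)\le C\delta+3L\int_0^rD_j$. Iterating $J$ times,
\begin{equation}
|\K(\nu)-\K(\mu^J)|\le Ce^{3L}\delta+C\,\frac{(3L)^J}{J!}.\label{factorial}
\end{equation}
With $J=\lceil2\log(1/\delta)/\log\log(1/\delta)\rceil$ the right-hand side is $O(\delta)$.

The construction commutes with shifts, so $|\K(S_ha)-\K(S_h\mu^J)|\le C\delta$ for every $h$. Also $|\K(S_h\mu^J)-\K(\mu^J)|\le C|h|/H_J$ by (\ref{lip relaxed}). Therefore
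\begin{equation*}
|\K(S_ha)-\K(a)|\le C\delta\quad\text{for }0\le h\le\delta H_J=\delta^{2QJ+1}.
\end{equation*}
By (\ref{transport}), along every trajectory with $\|w_0\|_\infty\le R$ and $|y|\le1$, the function $\K(\bar u(\cdot,t))$ varies by at most $C\delta$ on subintervals of $[0,1]$ of length $\delta^{2QJ+1}$. Take $\delta=c\eps$ with $c$ small. This length is then at least $e^{-C\Lambda(\eps)}$, and parts (b) and (c) of Lemma~\ref{lem count} give the two claims.
\end{proof}

\subsection{A stronger bound for linear systems}\label{sec linear}
For linear systems, Lemma~\ref{lem signs} applies directly to the initial states. It shows that, with about $n$ updates, event-triggering improves the accuracy by at most a factor of order $\sqrt n$. Condition (\ref{nondeg}) is not needed.

\begin{theorem}\label{thm linear}
For every linear system, every $R>0$ and every integer $n$ with $1\le n<P_R(\eps)$,
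\begin{equation}
N_R\Big(\frac{\eps}{17C_0^2\sqrt n}\Big)\ge\frac n4.\label{sqrt}
\end{equation}
In particular, if $N_R(\eps)=O(\eps^{-p})$ with $1\le p<2$, then $P_R(\eps)=O(\eps^{-2p/(2-p)})$.
\end{theorem}
\begin{proof}
Identify the state space with $L^\infty([0,1]\times\{1,2\})$, and let $T_t(\Phi)$ be the value $U^*(t)$ for $w_0=R\Phi$. The $T_t$ are bounded linear functionals. By equicontinuity, $t\mapsto T_t$ is continuous in norm. Put $\delta=\eps/C_0$ and $s_0=0$, and let $s_j$ be the first $t>s_{j-1}$ with $\|T_t-T_{s_{j-1}}\|=\delta$. By Lemma~\ref{lem count}(b), those $s_j$ that lie in $[0,1)$ form a schedule that serves the whole ball. Since $n<P_R(\eps)$, they include $s_0,\dots,s_n$.

Let $X_j=T_{s_j}-T_{s_{j-1}}$ and choose $\sigma_j\in\B$ with $X_j(\sigma_j)\ge3\delta/4$. The modulus $|X_j|$ in the dual lattice of $L^\infty$ is a positive functional with $|X_j|(1)=\delta$ and $|X_j(\Phi)|\le|X_j|(|\Phi|)$. Take $\pi_j=|X_j|/\delta$ and $A=4$. Under (\ref{flip}),
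\begin{equation*}
X_j(\Phi^+)-X_j(\Phi^-)=2\beta X_j(\chi\sigma_j)\ge2\beta\big(\tfrac34-\tfrac29\big)\delta\ge\frac{\delta}{4\sqrt n}.
\end{equation*}
By Lemma~\ref{lem signs}, one initial state gives $|U^*(s_j)-U^*(s_{j-1})|\ge\delta/(8\sqrt n)$ for at least $n/4$ indices. Lemma~\ref{lem count}(a) proves (\ref{sqrt}). For the last statement take $n=P_R(\eps)-1$, if this is positive. Then (\ref{sqrt}) gives $n^{1-p/2}\le C\eps^{-p}$.
\end{proof}

\section{Examples}\label{sec examples}
All examples have the form
\begin{equation}
u_t=-2u_x,\qquad v_t=2v_x-2G(u,v,x),\qquad u(0,t)=v(0,t),\qquad v(1,t)=U(t).\label{example}
\end{equation}
Then (\ref{nondeg}) holds, $r=x$, and $G$ is the function in (\ref{bar v}). For $t\in[0,1]$ we have $\bar u(r,t)=z(t-r)$, where $z(s)=\phi(-s)$ on $[-1,0)$ and $z=y$ on $[0,1]$. We put $z=0$ elsewhere.

The coefficients are built from the Rudin--Shapiro signs $\rho_0,\rho_1,\ldots\in\{\pm1\}$. When $M$ is a power of two, they satisfy \cite{rudin}
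\begin{equation}
\Big|\sum_{l<M}\rho_l\,e^{\mathrm il\theta}\Big|\le\sqrt{2M}\quad\text{for all }\theta\in\R.\label{rs}
\end{equation}
Such a coefficient acts as a matched filter. A wave with the same sign pattern produces a short peak in $U^*$, at a time chosen by the initial state. By (\ref{rs}), no bounded wave produces many peaks.

\subsection{Linear systems}

\begin{theorem}\label{thm linear example}
Consider (\ref{example}) with $G=k(x)u$.

(a) Let $1\le p<2$ and $q=2p/(2-p)$. There is a function $k$ with $|k|\le1$, H\"older continuous with exponent $1/q$, such that for every $R>0$ both $N_R(\eps)$ and $E_R(\eps)$ are $\Theta(\eps^{-p})$, while $P_R(\eps)$ and $1/\Delta_R(\eps)$ are $\Theta(\eps^{-q})$.

(b) Let $\Psi:(0,1]\to(0,\infty)$ be nonincreasing. There is a continuous $k$ with $|k|\le1$ such that for every $R>0$ we have $E_R(\eps)=O(\eps^{-2})$, while $P_R(\eps)\ge\Psi(\eps)$ and $1/\Delta_R(\eps)\ge\Psi(\eps)$ for all small $\eps$.
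\end{theorem}
\begin{proof}
Let $\psi(r)=(1-|2r-1|)_+$ and $\psi_M(r)=\sum_{l<M}\rho_l\psi(Mr-l)$. Then $\psi_M$ is supported in $[0,1]$, bounded by $1$ and $2M$-Lipschitz. By (\ref{rs}), its Fourier transform satisfies
\begin{equation}
|\hat\psi_M(\xi)|\le\frac{CM^{-1/2}}{1+(\xi/M)^2}.\label{fourier}
\end{equation}
We take $k=\sum_{j\ge1}a_j\psi_{M_j}$, where the $M_j\ge2$ are powers of two and
\begin{equation}
0<a_1\le\tfrac12,\qquad a_{j+1}\le a_j/40,\qquad a_{j+1}M_{j+1}\ge40\,a_jM_j.\label{lacunary}
\end{equation}
This $k$ is continuous, $|k|\le1$, and $\K(\bar u(\cdot,t))=(k*z)(t)$.

We first count the updates of the predictive trigger, under which $\|z\|_{L^2}\le C$. For $Y=\psi_M*z$, Plancherel's theorem and (\ref{fourier}) give $\|Y\|_{L^2}\le CM^{-1/2}$ and $\|Y'\|_{L^2}\le CM^{1/2}$. Since $(b-a)^2\le2\big|\,b|b|-a|a|\,\big|$ for real $a,b$, the squared increments of $Y$ over non-overlapping intervals sum to at most $4\int|YY'|\le C$. So the moduli of $n$ such increments sum to at most $C\sqrt n$, for every $M$.

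For the partial sum $k_n=\sum_{M_j\le n}a_j\psi_{M_j}$, the geometric growth of $M_j$ and (\ref{fourier}) give $|\xi\hat k_n(\xi)|\le C\max_{M_j\le n}a_jM_j^{1/2}$. The same bound then holds for $\|(k_n*z)'\|_{L^2}$, and hence for the variation of $k_n*z$ on $[0,1]$. If the trigger makes $n+1$ updates, Lemma~\ref{lem count}(c) therefore yields
\begin{equation}
n\eps\le C\max_{M_j\le n}a_jM_j^{1/2}+C\sqrt n\sum_{M_j>n}a_j,\label{events}
\end{equation}
where an empty maximum is zero.

We turn to the lower bounds. Fix $j$ and let $h=1/(2M_j)$. On the first half of a cell of $\psi_{M_j}$, with local coordinate $s\in[0,\frac12]$, we have $|\psi_{M_j}(r+h)-\psi_{M_j}(r)|=|1-4s|$. These half cells contribute $1/8$ to the integral over $[\frac12,1]$. Using the Lipschitz bound for the terms $i<j$ and the uniform bound for $i>j$, we get from (\ref{lacunary})
\begin{equation*}
\int_{1/2}^1|k(r+h)-k(r)|\,dr\ge\frac{a_j}8-\sum_{i<j}\frac{a_iM_i}{2M_j}-\sum_{i>j}a_i\ge\frac{a_j}{16}.
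\end{equation*}
Here $U^*(t)=\int_0^1k(r+t)\phi(r)\,dr$. So for each $t\in[0,\frac12]$ the functional $\phi\mapsto U^*(t+h)-U^*(t)$ has norm at least $a_j/16$. Let $\phi_1,\phi_2$ be unit vectors at which the functionals for $t=0$ and $t=h$ attain their norms. At one of $\phi_1$, $\phi_2$ and $(\phi_1+\phi_2)/2$, both have modulus at least $a_j/48$.

By Lemma~\ref{lem basic}(c), every $\phi$ with $\|\phi\|_\infty\le R/R_0$ occurs. Let $\eps\le c_Ra_j$, where $c_R=R/(97C_0R_0)$. By Lemma~\ref{lem count}(a), a fixed schedule must meet each interval $(lh,(l+1)h)$ with $0\le l<M_j$. Moreover, a single initial state forces two updates in $(0,2h)$. Thus
\begin{equation}
P_R(\eps)\ge M_j\quad\text{and}\quad1/\Delta_R(\eps)\ge M_j\qquad\text{if }\eps\le c_Ra_j.\label{lower}
\end{equation}

For (a), take $M_j=M_1^j$ with $M_1\ge40^q$, and $a_j=M_j^{-1/q}$. As $q\ge2$, (\ref{lacunary}) holds. Now (\ref{events}) gives $n\eps\le Cn^{1/2-1/q}$. Since $1/2+1/q=1/p$, this means $E_R=O(\eps^{-p})$. By (\ref{lower}), $P_R$ and $1/\Delta_R$ are at least $c\eps^{-q}$. We also have $|k(r+h)-k(r)|\le2\sum_ja_j\min\{1,M_jh\}\le Ch^{1/q}$ for all $h>0$. So the matching upper bounds follow from (\ref{transport}), (\ref{modulus}) and Lemma~\ref{lem count}(b). Finally, (\ref{sqrt}) gives $N_R(c\eps^{q/p})\ge c\eps^{-q}$, and hence $N_R(\eps)\ge c\eps^{-p}$.

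For (b), take $a_j=40^{-j}$ and choose $M_j\ge\Psi(a_{j+1}^2)$ growing fast enough for (\ref{lacunary}). Then (\ref{events}) gives $n\eps\le C\sqrt n$. For small $\eps$ choose $j$ with $c_Ra_{j+1}<\eps\le c_Ra_j$. Then $\eps\ge a_{j+1}^2$, so $M_j\ge\Psi(\eps)$, and (\ref{lower}) completes the proof.
\end{proof}

\subsection{A semilinear system}
By Theorem~\ref{thm linear}, a linear system with $E_R=O(1/\eps)$ has $P_R=O(\eps^{-2})$. A nonlinearity allows a much larger gap. We place matched filters in series, each much finer than the previous one and active only while the previous one is near its peak.

\begin{theorem}\label{thm semilinear example}
There is a system of the form (\ref{example}), satisfying the assumptions of Section~\ref{sec prelim}, for which $E_R(\eps)\le C/\eps$ with $C$ independent of $R$, whereas for $R\ge R_0$ and all small $\eps$,
\begin{equation}
P_R(\eps)\ge e^{\Lambda(\eps)/5},\qquad \Delta_R(\eps)\le e^{-\Lambda(\eps)/5}.
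\end{equation}
\end{theorem}
\begin{proof}
Divide $[\frac12,1)$ into consecutive intervals $I_1,I_2,\dots$ of lengths $\ell_j=1/(2j(j+1))$. Define $d_1=1$, $\theta_1=-1$ and
\begin{equation*}
d_{j+1}=d_j\big(e^{\ell_j}-e^{\ell_j/2}\big),\qquad \theta_{j+1}=\theta_j+d_je^{\ell_j/2}.
\end{equation*}
Then $\ell_j/2\le d_{j+1}/d_j\le\ell_j\le\frac14$ and $\theta_{j+1}+d_{j+1}=\theta_j+d_je^{\ell_j}$. Let $M_0=1$, and let $M_j/M_{j-1}$ be the power of two in $[1/d_j,2/d_j)$. Split $I_j$ into $M_j$ equal cells, on which $k$ takes the values $\rho_0,\dots,\rho_{M_j-1}$. Set
\begin{equation}
G(u,v,x)=k(x)\,\sat(u)\,\min\{(v-\theta_j)_+,\,2\}\quad\text{for }x\in I_j,
\end{equation}
and let $k$ and $G$ vanish for $x\notin[\frac12,1)$. This $G$ is globally Lipschitz with $L=2$ and vanishes for $u=0$.

Let $V_j(t)$ be the value of $V[\bar u(\cdot,t)]$ at the right end of $I_j$, and $V_0=0$. Put $Z_j=(k\mathbf 1_{I_j})*\sat(z)$, so that $|Z_j|\le\ell_j$. If $V_{j-1}\le\theta_j+d_j$, then $V-\theta_j\le d_je^{\ell_j}<2$ on $I_j$, and (\ref{ode}) can be solved explicitly there. By induction,
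\begin{equation}
V_j=V_{j-1}+(V_{j-1}-\theta_j)_+\big(e^{Z_j}-1\big)\le\theta_{j+1}+d_{j+1}.\label{recursion}
\end{equation}
The $j$th filter is active on $\Omega_j=\{t\in[0,1]:V_{j-1}(t)>\theta_j\}$. By (\ref{recursion}) and the choice of $\theta_{j+1}$,
\begin{equation}
\Omega_{j+1}\subset\Omega_j\cap\{Z_j>\ell_j/2\}.\label{nested}
\end{equation}
By (\ref{rs}), the Fourier transform of $k\mathbf 1_{I_j}$ has modulus at most $\sqrt{2M_j}\min\{\ell_j/M_j,\,2/|\xi|\}$. Also $\|\sat(z)\|_{L^2}^2\le2$. Plancherel's theorem, followed by Chebyshev's inequality and (\ref{nested}), gives
\begin{equation}
\|Z_j\|_{L^2}^2\le\frac{4\ell_j^2}{M_j},\qquad\|Z_j'\|_{L^2}^2\le16M_j,\qquad|\Omega_{j+1}|\le\frac{16}{M_j}.\label{active}
\end{equation}
The last bound is trivially true for $j=0$ as well.

Each $V_j$ is Lipschitz in $t$, and (\ref{recursion}) gives $|V_j'|\le e^{\ell_j}(|V_{j-1}'|+d_j\mathbf 1_{\Omega_j}|Z_j'|)$ almost everywhere. By the Cauchy--Schwarz inequality and (\ref{active}), the variations on $[0,1]$ satisfy
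\begin{equation*}
\Var V_j\le e^{\ell_j}\Big(\Var V_{j-1}+16d_j\sqrt{M_j/M_{j-1}}\Big)\le e^{\ell_j}\big(\Var V_{j-1}+16\sqrt{2d_j}\big).
\end{equation*}
Both $\sum\ell_j$ and $\sum\sqrt{d_j}$ converge. So the variation of $\K(\bar u(\cdot,t))=\lim_jV_j(t)$ is bounded by an absolute constant along every trajectory. Lemma~\ref{lem count}(c) gives $E_R(\eps)\le C/\eps$.

For the lower bounds, fix $t^*\in[\frac14,\frac12]$ and take $\phi(r)=k(r+t^*)$. This profile arises from a state of norm at most $R_0$. It gives $Z_j(t^*)=\ell_j$ for all $j$, so equality holds in (\ref{recursion}) at $t^*$ and $V_j(t^*)$ increases with $j$. Hence $U^*(t^*)\ge\theta_{j+1}+d_{j+1}$ for every $j$. Outside $\Omega_{j+1}$ all later filters are inactive by (\ref{nested}), so there $U^*=V_j\le\theta_{j+1}$.

Let $\eps$ be small and let $j$ be the largest index with $d_{j+1}>2C_0\eps$. By (\ref{active}), there are points outside $\Omega_{j+1}$ within $17/M_j$ of $t^*$ on both sides. By Lemma~\ref{lem count}(a), every admissible input has an update in $(t^*-17/M_j,t^*)$ and another in $(t^*,t^*+17/M_j)$. As $t^*$ is arbitrary,
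\begin{equation*}
\Delta_R(\eps)\le34/M_j,\qquad P_R(\eps)\ge\lfloor M_j/68\rfloor.
\end{equation*}
Finally, $\log(1/d_j)=2j\log j+O(j)$. Therefore $\log M_j\sim j^2\log j$ and $\log(1/\eps)\sim2j\log j$, which gives $\log M_j\sim\Lambda(\eps)/4$.
\end{proof}

This system satisfies the hypotheses of Theorem~\ref{thm semilinear} for every $p\in[1,2)$. That theorem is therefore sharp up to the value of $C$.

\begin{remark}[Dwell time]
The systems in Theorem~\ref{thm linear example}(b) have the same speeds and a common Lipschitz bound. Hence the dwell time in \cite[Theorem~7]{source} has no positive lower bound in terms of these constants, $R$ and $\eps$ alone. This remains true for every other controller with the same guarantee. The examples also show that the reciprocal of the best dwell time can greatly overstate the worst-case number of updates.
\end{remark}

\begin{remark}[Periodic checking]
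In \cite[Remark~9]{source} it is suggested that the trigger be evaluated only on a periodic grid. All updates then lie on that grid. A grid that serves the whole ball must thus have at least $P_R(\eps)$ points in $[0,1)$. In Theorem~\ref{thm semilinear example}, $O(1/\eps)$ updates suffice, but any such implementation needs at least $e^{\Lambda(\eps)/5}$ checks.
\end{remark}

\begin{remark}[Terminal accuracy]
One might ask only for $\|w(\cdot,1)\|_\infty\le\eps$. In (\ref{example}), $u(x,1)=y((1-x)/2)$, and the estimate on the determinate set starting at time $1$ bounds $y$ on $[\frac12,1)$. So this requirement implies $|y|\le C\eps$ on $[0,1)$. The lower bounds of this section therefore apply to it too, with $\eps$ changed by a constant factor.
\end{remark}

\section{Conclusion}\label{sec conclusion}
For the boundary control task of \cite{source}, event-triggering can beat every fixed schedule by an unbounded factor, even in the worst case over a ball of initial states. When $O(\eps^{-p})$ events suffice on every ball, with $1\le p<2$, the largest gap is polynomial for linear systems and quasi-polynomial for semilinear systems with nondegenerate reflection. At $p=2$ it can grow arbitrarily fast. The predictive trigger attains the extreme in each case. All results assume an exact model and no disturbances. We have not determined the best constant in front of $\Lambda(\eps)$, nor whether Theorem~\ref{thm semilinear} holds without (\ref{nondeg}). That condition enters only through Lemma~\ref{lem basic}(c).

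\end{document}
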